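\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Irr}{Irr}
\DeclareMathOperator{\Rad}{Rad}

\begin{document}
\begin{center}
\textbf{TWISTED PETER-WEYL BASES AND THE\\ KRISHNA-PARTHASARATHY ENTROPIC UNCERTAINTY PRINCIPLE}\\[2mm]
Claude. Autonomous unpublished manuscript
\end{center}
\vspace{3mm}
\hrule
\vspace{3mm}
\noindent\textbf{Abstract}: The entropic uncertainty principle of Krishna and Parthasarathy for a finite group $G$ falls short of the abelian one by $\log b(G)$, where $b(G)$ is the largest degree of an irreducible representation. We show that at least half of this loss occurs for every Peter-Weyl basis. We then allow different orthonormal bases for the rows and the columns of each representation. For a suitable choice, the loss is bounded by an absolute constant on all finite solvable groups, finite simple groups, symmetric groups and connected simple compact Lie groups. It is finite on every compact Lie group, and is at most $\log(1+\log|G:\Rad(G)|)+C$ on every finite group, where $\Rad(G)$ is the solvable radical. These bases also satisfy a Hausdorff-Young inequality for individual matrix coefficients. The main step is a sharp concentration estimate for sparse expansions in randomly twisted bases, valid under polynomial representation growth.
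\vspace{3mm}
\hrule

\section{Introduction}
Let $G$ be a compact group with normalized Haar measure $m$ and unitary dual $\widehat G$. Write $d_\pi$ for the degree of $\pi\in\widehat G$, and put $b(G)\coloneqq\sup_\pi d_\pi$. A choice of an orthonormal basis in each representation space gives an \textbf{ordinary Peter-Weyl basis} $\{\sqrt{d_\pi}\,\pi_{ij}\}$ of $\mathcal L^2(G)$. For an orthonormal system $\Phi=\{\varphi_\alpha\}$ of bounded functions and a finite sum $f=\sum c_\alpha\varphi_\alpha$ with $\|f\|_2=1$, define the \textbf{Shannon entropies}
\[
S_G(f)\coloneqq-\int_G|f|^2\log|f|^2\,dm,\qquad S_\Phi(f)\coloneqq-\sum_\alpha|c_\alpha|^2\log|c_\alpha|^2 .
\]
The \textbf{defect} $\kappa(\Phi)$ is the least $\kappa$, possibly infinite, such that
\begin{equation}\label{UP}
S_G(f)+S_\Phi(f)\geq-\kappa\quad\text{for all such } f.
\end{equation}
By Fatou's lemma, (\ref{UP}) extends to all unit vectors in the closed span of $\Phi$ with $S_\Phi(f)<\infty$. For finite $G$, the entropy of a measurement in the group basis is $S_G(f)+\log|G|$. The abelian case goes back to 1957.

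\begin{theorem}\cite{H} (\textbf{Hirschman Uncertainty Principle})
The characters of a compact abelian group have defect $0$.
\end{theorem}

In 2002, Krishna and Parthasarathy extended the Maassen-Uffink inequality \cite{MU} to general measurements and applied it to finite groups.

\begin{theorem}\cite{KP} (\textbf{Krishna-Parthasarathy Principle for Groups})
Every ordinary Peter-Weyl basis $\Phi$ of a finite group $G$ satisfies $\kappa(\Phi)\leq\log b(G)$.
\end{theorem}

In 2024, K. M. Krishna \cite{K} gave a version for operator-valued Parseval frames over finite measure spaces, and used it to compare the Peter-Weyl basis of a compact group with a group frame. These bounds come from the largest overlap between the two measurements. In (\ref{UP}) that overlap is $\sqrt{b(G)}$, which is infinite already for $SU(2)$. Crann and Kalantar found a bound that has no loss and involves no basis.

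\begin{theorem}\cite{CK} (\textbf{Crann-Kalantar Uncertainty Principle})
For a compact group $G$ and a unit vector $f\in\mathcal L^2(G)$ for which both terms are finite,
\[
S_G(f)-\sum_{\pi\in\widehat G}d_\pi\tr\big(|\widehat f(\pi)|^2\log|\widehat f(\pi)|^2\big)\geq0 .
\]
\end{theorem}

Their second entropy equals $\log d_\pi$ at a single normalized matrix coefficient, where $S_\Phi$ vanishes. So it does not settle the following questions.
\begin{enumerate}
\item Can the loss $\log b(G)$ be avoided by choosing the bases of the representation spaces well?
\item Schur orthogonality does not require the rows and the columns of a representation to be indexed by the same basis. Can the loss be avoided by using two bases?
\end{enumerate}

\begin{definition}
Let $\Sigma\subseteq\widehat G$. For each $\pi\in\Sigma$ choose two orthonormal bases of its space, the \textbf{row basis} $\{u^\pi_i\}$ and the \textbf{column basis} $\{v^\pi_j\}$. The functions
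\[
\varphi_{\pi,i,j}(g)\coloneqq\sqrt{d_\pi}\,\langle\pi(g)v_j^\pi,u_i^\pi\rangle
\]
form an orthonormal system, which we call a \textbf{twisted system} over $\Sigma$. If $\Sigma=\widehat G$, we call it a \textbf{twisted Peter-Weyl basis}.
\end{definition}

The answer to the first question is no. On a finite group every ordinary basis has defect at least $\frac12\log b(G)$. On a compact group with nonabelian identity component every ordinary basis has infinite defect (Theorem \ref{ORD}).

The answer to the second is yes for large classes of groups. Theorem \ref{MAIN} shows that random row bases have finite defect whenever $\sum_{d_\pi>1}d_\pi^{-s}<\infty$ for some $s$. Theorem \ref{GROUPS} combines this with Clifford theory to give the bounds stated in the abstract. For instance, every ordinary basis of the symmetric group $S_n$ has defect of order $n\log n$, while a twisted basis has defect $O(1)$. For an arbitrary compact group we prove a principle with a logarithmic correction (Corollary \ref{ALL}). We do not know whether one absolute constant serves for all compact groups.

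The closest earlier results are the following. Sah, Sawhney and Zhao \cite{SSZ} showed that every Cayley graph on $G$ has an orthonormal eigenbasis bounded by $C\sqrt{\log|G|}$, and that this is nearly optimal. With \cite{MU}, such a basis has defect at most $\log\log|G|+C$. Adamczak, Lata{\l}a, Pucha{\l}a and \.Zyczkowski \cite{ALPZ} removed the analogous term $\log\log N$ for a Haar random basis of $\mathbb C^N$, and the sharp constant was recently found in \cite{ABBG}. We follow \cite{ALPZ} in first estimating norms of submatrices. Their basis has $N^2$ random parameters, whereas a twisted basis of a group of order $N$ has only $N$, and a direct union bound loses a logarithm. We recover it by sorting the coefficients according to the density of their rows and columns, and approximating the sparse parts in a Schatten norm.

Throughout, $C$ denotes an absolute constant unless stated otherwise, and $C_s$ a constant depending only on $s$. Both may change from line to line.

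\section{Ordinary Peter-Weyl Bases}
For $q\geq2$ and $1/p+1/q=1$, let $\|\Phi\|_q$ be the least $M$ such that the \textbf{Hausdorff-Young inequality}
\[
\Big\|\sum c_\alpha\varphi_\alpha\Big\|_q\leq M\|c\|_p
\]
holds for all finitely supported $c$. We first recall the standard passage from norms to entropies \cite{H,MU,KP}.

\begin{lemma}\label{RT}
Let $1\leq p<2<q\leq\infty$, not necessarily conjugate. If $\|\sum c_\alpha\varphi_\alpha\|_q\leq M\|c\|_p$ for all finitely supported $c$, then every unit vector $f$ in the span of $\Phi$ satisfies
\[
\Big(\frac12-\frac1q\Big)S_G(f)+\Big(\frac1p-\frac12\Big)S_\Phi(f)\geq-\log M .
\]
In particular $\kappa(\Phi)\leq2\log\|\Phi\|_\infty$ and $\kappa(\Phi)\leq4\log\|\Phi\|_4$.
\end{lemma}
\begin{proof}
Put $\frac1{p_\theta}=\frac{1-\theta}2+\frac\theta p$ and $\frac1{q_\theta}=\frac{1-\theta}2+\frac\theta q$. The Riesz-Thorin theorem gives $\log\|f\|_{q_\theta}\leq\theta\log M+\log\|c\|_{p_\theta}$, with equality at $\theta=0$. The derivatives of $\log\|f\|_r$ and $\log\|c\|_r$ with respect to $1/r$ at $r=2$ are $S_G(f)$ and $S_\Phi(f)$. Now differentiate at $\theta=0$.
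\end{proof}

\begin{theorem}\label{ORD}
Let $\Phi$ be any ordinary Peter-Weyl basis of a compact group $G$.
\begin{enumerate}[\upshape(i)]
\item If $G$ is finite or profinite, then $\frac12\log b(G)\leq\kappa(\Phi)\leq\log b(G)$.
\item If the identity component $G^0$ is nonabelian, then $\kappa(\Phi)=\infty$.
\end{enumerate}
Hence, if $G$ is profinite or a Lie group, $\kappa(\Phi)$ is finite if and only if $G$ has an open abelian subgroup.
\end{theorem}
\begin{proof}
Lemma \ref{RT} gives $\kappa(\Phi)\leq\log b(G)$ for every $G$. By Moore's theorem \cite{MO}, $b(G)<\infty$ exactly when $G$ has an open abelian subgroup. So only the lower bounds need proof. For these we may pass to a quotient of $G$, since $\Phi$ contains an ordinary basis of each quotient.

(i) Every irreducible representation factors through a finite quotient, so let $G$ be finite. The unit vector $f=\sqrt{|G|}\,1_{\{e\}}$ equals $\sum_{\pi,i}\sqrt{d_\pi/|G|}\,\varphi_{\pi,i,i}$. Therefore
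\[
\kappa(\Phi)\geq-S_G(f)-S_\Phi(f)=\sum_\pi\frac{d_\pi^2}{|G|}\log d_\pi .
\]
We use the stationarity of Plancherel measure under tensoring (see \cite{FU}). Fix $\sigma\in\widehat G$ and give each pair $(\pi,\tau)$ the mass
\[
\frac{d_\pi d_\tau}{d_\sigma|G|}\dim\operatorname{Hom}_G(\sigma,\pi\otimes\tau).
\]
The tensor product of $\pi$ with the regular representation is $d_\pi$ copies of the latter. Hence both marginals are the Plancherel measure $d_\pi^2/|G|$. On the support, $\log d_\pi+\log d_\tau\geq\log d_\sigma$. Averaging gives $2\kappa(\Phi)\geq\log d_\sigma$.

(ii) Passing to the image of a suitable representation, we may assume that $G$ is a Lie group. Its dimension $n$ exceeds its rank $\ell$. In this part $C$ depends on $G$.

Fix a bi-invariant metric. Let $\Sigma_R$ consist of the $\pi$ with Laplace eigenvalue at most $R^2$, and let $P$ be the projection onto their coefficients. For large $R$, Weyl's law gives $\sum_{\Sigma_R}d_\pi^2\leq CR^n$. Counting highest weights gives $|\Sigma_R|\leq CR^\ell$, since each irreducible representation of $G^0$ occurs in at most $|G:G^0|$ members of $\widehat G$. Thus $\sum_{\Sigma_R}d_\pi\leq CR^{(n+\ell)/2}$.

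Fix a large $L$. Let $B$ be the ball of radius $L/R$ about $e$, and let $h$ be a radial bump function on $B$ with $\|h\|_2=1$ and $\|\nabla h\|_2\leq CR/L$. Then $\|h-Ph\|_2^2\leq C/L^2$. The function $f=Ph/\|Ph\|_2$ is a class function, so only the diagonal elements $\varphi_{\pi,i,i}$ occur in it. Hence $S_\Phi(f)\leq\frac{n+\ell}2\log R+C$. Also
\[
\int_B|f|^2\,dm\geq|\langle f,h\rangle|^2\geq1-C/L^2 .
\]
Jensen's inequality on $B$ and on its complement now gives
\[
-S_G(f)\geq(1-C/L^2)\log\frac1{m(B)}-\log2,\qquad m(B)\leq C(L/R)^n .
\]
Choose $L$ with $(1-C/L^2)n>(n+\ell)/2$ and let $R\to\infty$.
\end{proof}

\section{Twisted Krishna-Parthasarathy Entropic Uncertainty Principle}
We need one result from probability.

\begin{theorem}\cite[Chapter 5]{BLM} (\textbf{Gaussian Concentration})\label{GC}
Let $F_1,\dots,F_N$ be $L$-Lipschitz functions of a standard real Gaussian vector. Then for $y>0$,
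\[
\mathbb P(F_1>\E F_1+y)\leq e^{-y^2/(2L^2)},\qquad \E\max_i(F_i-\E F_i)\leq L\sqrt{2\log N}.
\]
\end{theorem}

Here is our main theorem. Part (i) is an inequality of Donoho-Stark type \cite{DS} that counts single matrix entries, with no weight for the degree.

\begin{theorem}\label{MAIN}
Let $G$ be a compact group, $\Sigma\subseteq\widehat G$, $s>0$ and $Z\geq1$. Suppose that
\[
\sum_{\pi\in\Sigma,\ d_\pi>1}d_\pi^{-s}\leq Z,
\]
and put $w\coloneqq1+\log Z$. Fix arbitrary column bases, choose the row bases independently according to Haar measure, and let $\Phi$ be the resulting twisted system over $\Sigma$. There is a random variable $K\geq1$ with $\E K\leq C_s$ for which the following hold.
\begin{enumerate}[\upshape(i)]
\item Whenever $f$ is a combination of at most $k$ elements of $\Phi$ and $E\subseteq G$ is a measurable set with $0<\tau\coloneqq wk\,m(E)\leq1$,
\[
\|f1_E\|_2\leq K\sqrt{\tau\log(e/\tau)}\,\|f\|_2 .
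\]
\item $\|\Phi\|_q\leq K\sqrt q\,w^{1/2-1/q}$ for all $4\leq q<\infty$.
\item $\kappa(\Phi)\leq\log w+4\log(2K)$.
\end{enumerate}
\end{theorem}

Until the proof of the theorem itself, assume that $\Sigma$ is finite and that all its degrees exceed $1$. Write $\pi(g)$ as a matrix in the column basis. Then $\varphi_{\pi,i,j}=\sqrt{d_\pi}\,(U_\pi\pi(g))_{ij}$, where the $U_\pi$ are independent Haar unitaries. We regard a coefficient vector as a family $A=(A_\pi)$ of matrices, called its \textbf{blocks}, and write $\|A\|_2$ for its Euclidean norm. For another family $X=(X_\pi)$, put
\[
T_XA(g)\coloneqq\sum_\pi\sqrt{d_\pi}\,\tr\big(A_\pi^{T}X_\pi\pi(g)\big).
\]
Thus $T_UA$ is the function with coefficients $A$.

We replace $U$ by a Gaussian family, following Marcus and Pisier \cite{MP}. Let the $\Gamma_\pi$ be independent matrices with independent centered complex Gaussian entries of variance $1/d_\pi$. In the polar decomposition $\Gamma_\pi=U_\pi|\Gamma_\pi|$, the factor $U_\pi$ is Haar distributed and independent of $|\Gamma_\pi|$, and $\E|\Gamma_\pi|=\delta_\pi I$ for a scalar $\delta_\pi$. Since $\E\tr|\Gamma_\pi|^2=d_\pi$ and $\E\tr|\Gamma_\pi|^4=2d_\pi$, H\"older's inequality gives $\delta_\pi^2\geq1/2$. From now on $X_\pi\coloneqq\Gamma_\pi/\delta_\pi$. We use three properties of $X$.
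\begin{itemize}
\item $\E[X\mid U]=U$.
\item $X_\pi=t_\pi x_\pi$ with $0<t_\pi\leq d_\pi^{-1/2}$, where the real and imaginary parts of the entries of $x=(x_\pi)$ form a standard Gaussian vector. Lipschitz constants will refer to $x$.
\item For each $g$, the variable $T_XA(g)$ is a centered complex Gaussian. Its variance does not depend on $g$ and is at most $2\|A\|_2^2$.
\end{itemize}
For $0<\varepsilon\leq1$, define
\[
\|f\|_{(\varepsilon)}\coloneqq\sup_{m(E)\leq\varepsilon}\|f1_E\|_2,\qquad
\nu(A)\coloneqq\Big(\sum_\pi d_\pi^{-1}\tr\big((A_\pi^*A_\pi)^2\big)\Big)^{1/4},
\]
and put $\lambda\coloneqq\sqrt{2\log(1/\varepsilon)}$ and $\mu\coloneqq2\sqrt{\varepsilon\log(e/\varepsilon)}$. Note that $\nu$ is a norm, being a weighted $\ell^4$ sum of Schatten $4$-norms.

\begin{lemma}\label{ONE}
We have $\E\|T_XA\|_{(\varepsilon)}\leq\mu\|A\|_2$. The Lipschitz constant of $\|T_XA\|_{(\varepsilon)}$ is at most
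\[
\min\{\varepsilon^{1/2}\|A\|_2,\ \varepsilon^{1/4}\nu(A)\}.
\]
\end{lemma}
\begin{proof}
For every function $f$, and every centered complex Gaussian $\xi$ of variance at most $2$,
\begin{equation}\label{TR}
\|f\|_{(\varepsilon)}\leq\lambda\sqrt\varepsilon+\|(|f|-\lambda)_+\|_2,\qquad
\E(|\xi|-\lambda)_+^2\leq\E(|\xi|^2-\lambda^2)_+\leq2\varepsilon .
\end{equation}
Since $\lambda\sqrt\varepsilon+\sqrt{2\varepsilon}\leq\mu$, the first assertion follows.

Next, $\|f\|_{(\varepsilon)}$ is the supremum of $|\int fh\,dm|$ over the $h$ with $\|h\|_2\leq1$ that vanish off a set of measure at most $\varepsilon$. For such $h$, the matrices $H_\pi=\int h(g)\pi(g)\,dm(g)$ satisfy $\|H_\pi\|_{\rm op}\leq\sqrt\varepsilon$ and $\sum d_\pi\|H_\pi\|_2^2\leq1$. The linear form
\[
x\mapsto\int(T_XA)h\,dm=\sum_\pi\sqrt{d_\pi}\tr(X_\pi H_\pi A_\pi^T)
\]
has squared norm at most $\sum\|H_\pi A_\pi^T\|_2^2$. This is at most $\varepsilon\|A\|_2^2$. By H\"older's inequality for Schatten norms and the Cauchy-Schwarz inequality, it is also at most
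\[
\Big(\sum_\pi d_\pi\tr\big((H_\pi^*H_\pi)^2\big)\Big)^{1/2}\nu(A)^2\leq\sqrt\varepsilon\,\nu(A)^2 .\qedhere
\]
\end{proof}

A \textbf{line} is a row or a column of a block, and its \textbf{length} is the corresponding $d_\pi$. We say that $A$ is \textbf{$\Lambda$-covered} if its support lies in a union of lines of total length at most $\Lambda$. Put $|A|_1\coloneqq\sum_\alpha(|\operatorname{Re}A_\alpha|+|\operatorname{Im}A_\alpha|)$.

\begin{lemma}\label{COUNT}
Let $1\leq n\leq\Lambda$ be real. Consider the $\Lambda$-covered families $B$ with entries in $\mathbb Z[i]$, at most $n$ nonzero entries, and $|B|_1\leq6n$. Their number is at most
\[
\exp\big(C_s\,n\,(w+\log(\Lambda/n))\big).
\]
\end{lemma}
\begin{proof}
Give each line of the block $\pi$ the weight $d_\pi^{-s-1}/(2Z)$, and give a set of lines the product of the weights of its members. The weights of the lines sum to at most $1$, so the weights of all sets of lines sum to at most $e$.

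After discarding unneeded lines, a cover has $j\leq n$ lines. The product of their lengths is at most $(\Lambda/j)^j\leq(e\Lambda/n)^n$. So the cover has weight at least $(2Z)^{-n}(e\Lambda/n)^{-(s+1)n}$, and there are at most $e(2Z)^n(e\Lambda/n)^{(s+1)n}$ such covers. Each contains at most $(e\Lambda/n)^n$ supports of size at most $n$. Each support carries at most $2^{10n}$ admissible $B$.
\end{proof}

\begin{proposition}\label{KEY}
Let $a,t\geq0$ be integers, and put $k=2^a$, $\eta=2^{-t}$ and $\varepsilon=\eta/k$. Let $M_{a,t}(X)$ be the supremum of $\|T_XA\|_{(\varepsilon)}$ over all $A$ with $\|A\|_2\leq1$ and at most $k$ nonzero entries. Then
\[
\E M_{a,t}(X)\leq C_s\sqrt{\eta(w+t)} .
\]
\end{proposition}
\begin{proof}
Let $\mathcal N$ be the set of those $A$ in the statement whose entries lie in $(4\sqrt k)^{-1}\mathbb Z[i]$. Rounding towards zero shows that $\mathcal N$ contains a $\frac12$-net of the unit ball on each support of size at most $k$. Hence
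\[
M_{a,t}\leq2\max_{A\in\mathcal N}\|T_XA\|_{(\varepsilon)} .
\]
The set $\mathcal N$ is closed under replacing entries by zero. By Lemma \ref{COUNT}, for every $r\geq0$,
\begin{equation}\label{NET}
\log\#\{A\in\mathcal N: A\text{ is }2^{r+2}k\text{-covered}\}\leq C_sk(w+r).
\end{equation}

Put $J=2(a+t)$, so that $2^J=\varepsilon^{-2}$, and call a block \emph{large} if $d_\pi\geq2^J$. For $A\in\mathcal N$, the \emph{density} of a line is the proportion of its entries that are nonzero. A nonzero entry outside the large blocks has \emph{level} $r$ if the greater of the densities of its two lines lies in $(2^{-r-1},2^{-r}]$. Necessarily $0\leq r<J$. Each entry lies on two lines, so the lines of density greater than $2^{-r-1}$ have total length at most $2^{r+2}k$.

We split $A$ into its entries of level at most $4t$, its entries of each level $r$ with $4t<r<J$, and its large blocks. We bound the maximum of each part separately.

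\smallskip
\emph{Step 1: levels at most $4t$.} This part is $2^{4t+2}k$-covered. By (\ref{NET}), Lemma \ref{ONE} and Theorem \ref{GC}, its expected maximum is at most $\mu+C_s\sqrt{\eta(w+t)}$.

\smallskip
\emph{Step 2: one level $r>4t$.} This part lies in the set $\mathcal N_r$ of those $A\in\mathcal N$ that are $2^{r+2}k$-covered and have all densities at most $2^{-r}$. We approximate $\mathcal N_r$ by a smaller set, using a form of Maurey's empirical method (compare \cite{RV}).

Put $\rho=2^{-r/8}$ and $\theta=1/(\rho\sqrt k)$. Given $A\in\mathcal N_r$, round the real and imaginary parts of its entries, independently and without bias, to the adjacent multiples of $\theta$. The result $B$ is supported in the support of $A$, and
\[
\E|B/\theta|_1=|A|_1/\theta\leq\sqrt2\,\rho k .
\]
The entries of $D=A-B$ are independent and centered, and $|D_\alpha|^2\leq2\theta^2$. In the expansion
\[
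\tr\big((D_\pi^*D_\pi)^2\big)=\sum_{i,i',j,j'}\overline{D_{ij}}\,D_{ij'}\,\overline{D_{i'j'}}\,D_{i'j},
\]
only terms with $i=i'$ or $j=j'$ can have nonzero mean. If $A_\pi$ has $k_\pi$ nonzero entries, there are at most $2k_\pi2^{-r}d_\pi$ such terms. Therefore
\[
\E\,\nu(D)^4\leq8k\,2^{-r}\theta^4=8\rho^4/k .
\]
By Markov's inequality, some outcome $B=B(A)$ satisfies both
\[
|B/\theta|_1\leq4\rho k\qquad\text{and}\qquad\nu(A-B)\leq2\rho k^{-1/4}.
\]
Lemma \ref{COUNT} with $n=4\rho k$ shows that $B(A)$ takes at most $\exp(C_s\rho k(w+r))$ values. This also holds when $4\rho k<1$, for then $B(A)=0$.

Choose one element of $\mathcal N_r$ for each value, and let $A'$ be the element chosen for $B(A)$. Then $\|A-A'\|_2\leq2$ and $\nu(A-A')\leq4\rho k^{-1/4}$. Apply Theorem \ref{GC} to the vectors $A'$ with the first Lipschitz bound of Lemma \ref{ONE}. Apply it to the vectors $A-A'$ with the second bound and (\ref{NET}). We obtain
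\[
\E\max_{A\in\mathcal N_r}\|T_XA\|_{(\varepsilon)}\leq3\mu+C_s\big(\eta^{1/2}\rho^{1/2}+\eta^{1/4}\rho\big)\sqrt{w+r}.
\]
Since $r>4t$, we have $\rho^{1/2}\leq\eta^{1/4}$. So the last term is at most $C_s\sqrt\eta\,2^{-r/16}\sqrt{w+r}$. At most $2a$ levels satisfy $4t<r<J$, and together they contribute at most $6a\mu+C_s\sqrt{\eta w}$.

\smallskip
\emph{Step 3: large blocks.} Let $A\in\mathcal N$ be supported in the large blocks. For $j\geq J-1$, let $A_j$ be its restriction to the blocks with $d_\pi<2^{j+1}$, and let $V_j\leq2$ be the variance of $T_XA_j(g)$. With $\gamma$ an auxiliary complex Gaussian of variance $1$, put
\[
F_j(A)\coloneqq\Big(\int_G\E_\gamma\big(|T_XA_j(g)+\sqrt{2-V_j}\,\gamma|-\lambda\big)_+^2\,dm(g)\Big)^{1/2}.
\]
Since $A_{J-1}=0$, (\ref{TR}) gives $F_{J-1}(A)\leq\sqrt{2\varepsilon}$. Once $2^{j+1}$ exceeds all degrees in $\Sigma$, Jensen's inequality gives $F_j(A)\geq\|(|T_XA|-\lambda)_+\|_2$.

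Let $j\geq J$, and condition on the $X_\pi$ with $d_\pi<2^j$. Variances of independent Gaussians add, so the conditional mean of $F_j(A)^2$ is $F_{j-1}(A)^2$. Hence the conditional mean of $F_j(A)$ is at most $F_{j-1}(A)$. By Schur orthogonality,
\[
\|T_XA_j-T_{X'}A_j\|_2^2\leq\sum_\pi\|X_\pi-X'_\pi\|_2^2,
\]
so $F_j(A)$ is $2^{-j/2}$-Lipschitz in the remaining variables. It depends on $A$ only through $A_j$, which is $2^{j+1}k$-covered. Theorem \ref{GC} and (\ref{NET}) give
\[
\E\max_A\big(F_j(A)-F_{j-1}(A)\big)\leq C_s2^{-j/2}\sqrt{k(w+j)} .
\]
The sum of these bounds over $j\geq J$ is at most $C_s2^{-J/4}\sqrt{kw}=C_s\sqrt{\eta w}$. By (\ref{TR}), the large blocks contribute at most $\mu+C_s\sqrt{\eta w}$.

\smallskip
Adding the three steps gives $\E M_{a,t}\leq C(1+a)\mu+C_s\sqrt{\eta(w+t)}$. Finally,
\[
(1+a)^2\mu^2\leq4(1+a)^2\,2^{-a}\,\eta\,(1+a+t)\leq C\eta(1+t).\qedhere
\]
\end{proof}

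\begin{proof}[Proof of Theorem \ref{MAIN}]
(i) The function $M_{a,t}$ is $\sqrt\varepsilon$-Lipschitz. By Proposition \ref{KEY} and Theorem \ref{GC},
\[
\mathbb P\big(M_{a,t}(X)>(C_s+y)\sqrt{\eta(w+t)}\big)\leq\exp\big(-y^22^a(1+t)/2\big).
\]
For $y\geq2$, the sum of the right side over $a,t\geq0$ is at most $Ce^{-y^2/2}$. Hence
\[
K_0(X)\coloneqq\sup_{a,t}\frac{M_{a,t}(X)}{\sqrt{2^{-t}(w+t)}}\qquad\text{satisfies}\qquad\E K_0(X)\leq C_s .
\]
The function $K_0$ is convex and $\E[X\mid U]=U$, so $\E K_0(U)\leq C_s$. The hypothesis makes the set of $\pi\in\Sigma$ with $d_\pi>1$ countable, and monotone convergence removes the assumption that it is finite. Representations of degree $1$ contribute at most $\sqrt{k\,m(E)}\,\|f\|_2$ to $\|f1_E\|_2$, by the Cauchy-Schwarz inequality.

If $k\,m(E)\geq1/2$, then (i) is trivial for $K\geq2$. Otherwise round $k$ and $m(E)$ up to powers of $2$. Their product $\eta=2^{-t}$ satisfies $\tau/w\leq\eta\leq\min\{1,4\tau/w\}$, and so
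\[
\eta(w+t)\leq4\tau\Big(1+\frac{\log_2(w/\tau)}w\Big)\leq C\tau\log(e/\tau).
\]
This proves (i) with the constant $K_1\coloneqq C(1+K_0(U))$.

(ii) Let $1/p+1/q=1$ and $\vartheta=1/2-1/q\geq1/4$. Take $c$ and $h\in\mathcal L^p(G)$ with $\|c\|_p=\|h\|_p=1$. For $n,l\in\mathbb Z$, let $c_n$ be the part of $c$ where $2^{-n-1}<|c|^p\leq2^{-n}$, and let $h_l$ be the part of $h$ where $2^{l-1}<|h|^p\leq2^l$. Put $y_n=\|c_n\|_p^p$ and $z_l=\|h_l\|_p^p$, so that $\sum y_n=\sum z_l=1$.

Then $c_n$ has at most $2^{n+1}y_n$ nonzero entries, and $h_l$ is supported on a set of measure at most $2^{1-l}z_l$. With $\tau_{nl}\coloneqq4w2^{n-l}$, we also have
\[
\|c_n\|_2\|h_l\|_2\leq(4w/\tau_{nl})^{\vartheta}\sqrt{y_nz_l}.
\]
Let $f_n$ be the function with coefficients $c_n$. For each fixed value of $n-l$, the sum of $\sqrt{y_nz_l}$ is at most $1$. So the Cauchy-Schwarz inequality gives
\[
\sum_{\tau_{nl}>1}|\langle f_n,h_l\rangle|\leq Cw^\vartheta .
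\]
When $\tau_{nl}\leq1$, we use (i) and the inequality $\log(e/z)\leq qz^{-1/q}$ for $0<z\leq1$. They give
\[
|\langle f_n,h_l\rangle|\leq K_1\sqrt q\,(4w)^\vartheta\,(y_nz_l)^{1-1/q}\,(\tau_{nl}y_nz_l)^{1/(2q)} .
\]
By H\"older's inequality, the sum of these terms is at most
\[
K_1\sqrt q\,(4w)^\vartheta\Big(\sum_{n,l}y_nz_l\Big)^{1-1/q}\Big(\sum_{\tau_{nl}\leq1}\sqrt{\tau_{nl}y_nz_l}\Big)^{1/q}\leq CK_1\sqrt q\,w^\vartheta .
\]
Duality gives (ii) with $K=CK_1$.

(iii) Apply Lemma \ref{RT} to (ii) with $q=4$.
\end{proof}

\begin{remark}\label{SHARP}
The orders $\sqrt{\tau\log(e/\tau)}$ and $\sqrt q$ cannot be improved. Indeed, for any row and column bases, the normalized coefficients of the standard representation of $U(d)$ tend in law to a complex Gaussian as $d\to\infty$.

The term $\log w$ is also asymptotically necessary for random row bases. Let $H$ be the Heisenberg group of order $d^3$, with $d$ prime, and let $G=H\times\mathbb Z_2^N$ with $N=\lceil d\log d\rceil$. Take $Z=|G|$, so that $\log w=(1+o(1))\log d$. A monomial representation of $H$ of degree $d$ gives $2^N$ representations of $G$, and we use the monomial basis for their columns. In each, the event $|\langle u_1,v_1\rangle|^2\geq1-1/\log d$ has probability $(\log d)^{1-d}$. With probability tending to $1$ it occurs for some $\pi$, and then
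\[
\kappa(\Phi)\geq-S_G(\varphi_{\pi,1,1})=\log d+\sum_j|\langle u_1,v_j\rangle|^2\log|\langle u_1,v_j\rangle|^2\geq\log d-2 .
\]
Thus independent random choices do not give a uniform bound for solvable groups.
\end{remark}

\section{Applications to Finite Groups and Compact Lie Groups}
We first show that abelian normal subgroups cost nothing. Let $N$ be a closed normal subgroup of $G$, and let $\xi:N\to\mathbb T$ be a continuous character. Its stabilizer $G_\xi$ under conjugation is open. Let $\Irr(G_\xi|\xi)$ be the set of irreducible representations of $G_\xi$ on which $N$ acts by the scalar $\xi$. By Clifford's theorem (see \cite[Chapter 6]{I}), induction maps this set bijectively onto the set of $\pi\in\widehat G$ whose restriction to $N$ contains $\xi$.

\begin{lemma}\label{IND}
Let $\Xi$ be a set of pairwise nonconjugate characters of $N$. For $\xi\in\Xi$, let $\Phi_\xi$ be a twisted system over $\Irr(G_\xi|\xi)$. Then there is a twisted system $\Phi$ over the set of $\pi\in\widehat G$ containing a member of $\Xi$ such that
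\[
\|\Phi\|_q\leq\sup_{\xi\in\Xi}\|\Phi_\xi\|_q\qquad\text{for all }q\geq2 .
\]
\end{lemma}
\begin{proof}
Let $1/p+1/q=1$. For distinct characters $\chi_a$ of a compact group, the classical Hausdorff-Young inequality and Minkowski's inequality give
\begin{equation}\label{VHY}
\Big\|\sum_a\chi_a(x)f_a(y)\Big\|_{\mathcal L^q(x,y)}\leq\Big(\sum_a\|f_a\|_q^p\Big)^{1/p}.
\end{equation}
Fix $\xi$, and let $t_l$, $l\in\mathbb Z_n$, represent the cosets in $G/G_\xi$. For $\sigma\in\Irr(G_\xi|\xi)$, the induced representation acts by
\[
\pi(g)(e_l\otimes v)=e_{l'}\otimes\sigma(h)v,\qquad\text{where } gt_l=t_{l'}h,\ h\in G_\xi .
\]
Take the vectors $e_l\otimes v_j^\sigma$ as its column basis. Take the vectors $n^{-1/2}\sum_{l'}\overline{\chi_a(l')}\,e_{l'}\otimes u_i^\sigma$ as its row basis, where $\chi_a$ runs through the characters of $\mathbb Z_n$. Then
\begin{equation}\label{COEF}
\varphi_{\pi,(a,i),(l,j)}(t_{l'}ht_l^{-1})=\chi_a(l')\,\varphi_{\sigma,i,j}(h).
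\end{equation}
Write a finite sum $f=\sum c_\alpha\varphi_\alpha$ as $\sum_{\xi,l}f_{\xi,l}$, grouping the terms by $\xi$ and $l$. Let $c_{\xi,l}$ be the corresponding part of $c$. For fixed $l$, the map $(l',h)\mapsto t_{l'}ht_l^{-1}$ from $\mathbb Z_n\times G_\xi$ to $G$ preserves Haar measure. So (\ref{VHY}) and (\ref{COEF}) give $\|f_{\xi,l}\|_q\leq\|\Phi_\xi\|_q\|c_{\xi,l}\|_p$.

For $x\in N$ we have $f_{\xi,l}(gx)=\xi(t_l^{-1}xt_l)f_{\xi,l}(g)$, and distinct pairs $(\xi,l)$ give distinct characters of $N$. Applying (\ref{VHY}) to $(x,g)\mapsto f(gx)$ gives $\|f\|_q^p\leq\sum\|f_{\xi,l}\|_q^p$, as required.
\end{proof}

We recall three results from group theory.

\begin{theorem}\cite{PA,WO}\label{PW}
A finite solvable group $H$ with Fitting subgroup $F(H)$ satisfies $|H|\leq|F(H)|^{13/4}$.
\end{theorem}

Indeed, P\'alfy and Wolf proved that a solvable group acting faithfully and irreducibly on a finite vector space $V$ has order at most $|V|^{9/4}$. By Gasch\"utz's theorem, the quotient of $F(H)$ by the Frattini subgroup of $H$ is a direct sum of irreducible modules, and $H/F(H)$ acts faithfully on this sum.

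\begin{theorem}\cite{GLM}\label{GLM}
A connected simple compact Lie group has at most $n$ irreducible representations of degree at most $n$. Consequently $\sum_\pi d_\pi^{-2}\leq2$.
\end{theorem}

\begin{theorem}\cite{LS1,LS2}\label{LS}
The sum $\sum_\pi d_\pi^{-2}$ is bounded by an absolute constant over all symmetric groups and all nonabelian finite simple groups.
\end{theorem}

\begin{theorem}\label{GROUPS}
There is an absolute constant $C$ such that, in each case below, $G$ has a twisted Peter-Weyl basis $\Phi$ with
\begin{equation}\label{GOOD}
\|\Phi\|_q\leq C\sqrt q\,w^{1/2-1/q}\quad(4\leq q<\infty),\qquad\kappa(\Phi)\leq\log w+C .
\end{equation}
\begin{enumerate}[\upshape(i)]
\item $G$ is finite, and $w=1+\log|G:\Rad(G)|$.
\item $G$ is a finite solvable group or an inverse limit of such groups, and $w=1$.
\item $G$ is a finite simple group or a symmetric group, and $w=1$.
\item $G$ is a compact Lie group whose Lie algebra has $n$ simple ideals, and $w=1+n+\log|G:G^0|$.
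\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma \ref{RT}, it suffices to prove the first inequality in (\ref{GOOD}).

(i) Fix $Z\geq1$ and $w=1+\log Z$. The condition $|G:\Rad(G)|\leq Z$ passes to subgroups and quotients. For such $G$, let $N$ be a normal subgroup and $\chi$ a $G$-invariant linear character of $N$. We prove by induction on $|G:N|$ that some twisted system over $\Irr(G|\chi)$ satisfies the required inequality. The constant will be the one that Theorem \ref{MAIN} gives for $s=5$. The case $N=\{e\}$ is (i). Factoring out $\ker\chi$, we may assume that $\chi$ is faithful, and so $N$ is central.

Suppose that some abelian normal subgroup $A$ is not contained in $N$. Then $AN$ is abelian and normal. Let $\Xi$ represent the $G$-orbits of extensions of $\chi$ to $AN$. The set $\Irr(G|\chi)$ consists exactly of the representations that contain a member of $\Xi$. Since $|G_\xi:AN|<|G:N|$, the induction hypothesis and Lemma \ref{IND} give the claim with the same constant.

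Now suppose that every abelian normal subgroup lies in $N$, and put $F=F(G)$. The centre of $F$ is then $N$. If $F$ had nilpotency class $c\geq3$, the $(c-1)$st term of its lower central series would be abelian, normal in $G$ and not central. Hence $[F,F]\leq N$.

Let $\pi\in\Irr(G|\chi)$ and $x\in F\setminus N$. Then $x$ is conjugate to $xz$ for some $z\in N$ with $\chi(z)\neq1$, so $\tr\pi(x)=0$. Therefore coset representatives of $F/N$ give pairwise orthogonal matrices $\pi(x)$, and $d_\pi^2\geq|F:N|$.

Since $N$ is central, the Fitting subgroup of $\Rad(G)/N$ is $F/N$. Theorem \ref{PW} gives
\[
|G:N|\leq Z\,|F:N|^{13/4}\leq Z\,d_\pi^{13/2}.
\]
Decomposing the representation induced from $\chi$ gives $\sum d_\pi^2=|G:N|$, where $\pi$ runs through $\Irr(G|\chi)$. Thus
\[
\sum_{\pi\in\Irr(G|\chi)}d_\pi^{-5}\leq\sum_{\pi\in\Irr(G|\chi)}\frac{d_\pi^2}{d_\pi^{13/2}}\leq Z,
\]
and Theorem \ref{MAIN} completes the induction.

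(ii) The finite case is contained in (i). In an inverse limit, each finite subset of $\widehat G$ factors through a finite solvable quotient. The choices of bases for which the inequality holds over that subset therefore form a nonempty closed subset of the compact space $\prod_\pi U(d_\pi)^2$. These closed sets have the finite intersection property, so they have a common point.

(iii) Abelian simple groups fall under (ii). For the other groups, combine Theorems \ref{MAIN} and \ref{LS}.

(iv) Let $N$ be the identity component of the centre of $G^0$, and let $H=[G^0,G^0]$, so that $G^0=NH$. The group $H$ is a quotient of a product of $n$ simple groups, so $\sum_{\tau\in\widehat H}d_\tau^{-2}\leq2^n$ by Theorem \ref{GLM}.

Fix a character $\xi$ of $N$, and note that $G_\xi\supseteq G^0$. Each $\sigma\in\Irr(G_\xi|\xi)$ contains an irreducible representation of $G^0$. The latter is determined by $\xi$ and by its restriction $\tau\in\widehat H$. By Frobenius reciprocity, each $\tau$ arises from at most $|G:G^0|$ representations $\sigma$, and for these $d_\sigma\geq d_\tau$. Hence
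\[
\sum_{\sigma\in\Irr(G_\xi|\xi)}d_\sigma^{-2}\leq2^n|G:G^0| .
\]
Apply Theorem \ref{MAIN} to each $G_\xi$, and then Lemma \ref{IND}.
\end{proof}

In particular, one constant serves for all connected simple compact Lie groups and all the groups $U(n)$ and $O(n)$. With no assumption on the group, we have the following.

\begin{corollary}\label{ALL}
Every compact group has a twisted Peter-Weyl basis $\Phi$ such that every unit vector $f$ in its span satisfies
\[
S_G(f)+S_\Phi(f)\geq-\log(1+S_\Phi(f))-C .
\]
\end{corollary}
\begin{proof}
Apply Theorem \ref{MAIN} to each set $\Sigma=\{\pi\}$ separately. This gives a basis with $\|\varphi_\alpha\|_q\leq C\sqrt q$ for all $\alpha$ and all $q\geq4$. Lemma \ref{RT} with $p=1$ yields
\[
-(1-2/q)S_G(f)\leq S_\Phi(f)+\log q+C .
\]
Take $q=4+S_\Phi(f)$ and use $(1-2/q)^{-1}\leq1+4/q$.
\end{proof}

The freedom to prescribe the column bases in Theorem \ref{MAIN} gives two statements about eigenfunctions.

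\begin{corollary}\label{EIG}
The bounds (\ref{GOOD}) hold with $w=1$ and an absolute constant in the following cases.
\begin{enumerate}[\upshape(i)]
\item They hold for some orthonormal eigenbasis of every undirected Cayley graph on a finite simple group, on $S_n$, or on $\mathbb Z_2^n\rtimes S_n$.
\item They hold with probability at least $1/2$ for a basis of $\mathcal L^2(\mathbb S^n)$, $n\geq2$, formed from independent Haar random orthonormal bases of the spaces of spherical harmonics. Here the sphere carries its normalized measure.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) Let the edges be $\{g,gx\}$ with $x\in S=S^{-1}$. Take the columns to be eigenvectors of the Hermitian matrices $\sum_{x\in S}\pi(x)$. Then each $\varphi_{\pi,i,j}$ is an eigenfunction of the graph. The irreducible degrees of $\mathbb Z_2^n\rtimes S_n$ are $\binom nk d_\sigma d_\tau$, with $\sigma\in\widehat{S_k}$ and $\tau\in\widehat{S_{n-k}}$. So Theorem \ref{LS} bounds $\sum_{d_\pi>1}d_\pi^{-2}$ in all three cases, and Theorem \ref{MAIN} applies.

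(ii) Let $\Sigma$ consist of the representations of $SO(n+1)$ on spherical harmonics. The one on harmonics of degree $l$ has dimension at least $2l+1$, so we may take $s=2$ and $Z=1$. Let $v_1^\pi$ be fixed by $SO(n)$. The functions $\varphi_{\pi,i,1}$ then form the required random basis.
\end{proof}

Neither statement can be obtained from uniformly bounded bases. The Cayley graphs of \cite{SSZ} that have no bounded eigenbasis are graphs on $\mathbb Z_2^n\rtimes S_n$. On spheres, Burq and Lebeau \cite{BL} bounded the $\mathcal L^q$ norms of the individual elements of a random basis, and uniformly bounded bases of spherical harmonics were recently constructed for $n\geq3$ \cite{HWZZ} (see also \cite{DR}). Such uniform bounds must grow with $n$, since every unit harmonic of degree one has supremum at least $\sqrt{(n+1)/2}$.

It remains open whether (\ref{GOOD}) holds with $w=1$ for every compact group, or even for every finite group. Remark \ref{SHARP} shows that independent random row bases alone cannot prove this.

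\end{document}
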